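\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\credit}{\mathsf{credit}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}

\title{Approximating (Weighted) Ordered Hierarchical Chromatic Clustering\\ via Packing Small Obstructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{Chromatic Correlation Clustering} explains categorical pairwise data by one level of colored clusters. We study the problem in which clusters nest to any depth and a color may be oriented, so that it ranks the subclusters it joins. Special cases include editing a digraph into a directed cograph or a series-parallel order, feedback arc set in tournaments, and editing to a symbolic ultrametric.

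We prove that, when every pair has an input color, the optimum is within an absolute constant factor of the maximum number of disjoint obstructions of bounded size. The factor is very large, but it depends neither on the depth nor on the number of colors. The proof gives a deterministic polynomial-time constant-factor approximation algorithm, which extends to weights satisfying the probability constraint.
\end{abstract}

\section{Introduction}
In \textsc{Correlation Clustering} (CC)~\cite{BBC}, each pair of objects is reported as similar or dissimilar, and we seek the partition that contradicts the fewest reports. In \textsc{Chromatic Correlation Clustering} (CCC)~\cite{Bonchi}, a report of similarity also has a color, and each cluster must commit to one color. The cluster LP~\cite{Cao} has led to small approximation ratios for both. Azizeddin and Kipouridis~\cite{AK} recently went below $4/3$ for CC. Abbasi, An, Byrka, Lee, and Shin~\cite{AABLS} obtained $2+\eps$ for CCC and its weighted version, and Fan, Lee, and Lee~\cite{FLL} obtained $1.64$ for unweighted CCC.

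These problems fit a flat partition to symmetric data. Categorical relations, however, are often nested and directed. For example, the relation between two genes is determined by the event at their last common ancestor, and a horizontal transfer has a direction~\cite{HSW}. We therefore consider \textsc{Ordered Hierarchical Chromatic Clustering} (OHCC). A solution is an ordered tree with colored internal nodes, and it predicts for each pair the color of its lowest common ancestor. An oriented color also predicts which of the two objects comes first.

The colorings that such trees predict are known as uniformly non-prime 2-structures~\cite{EHPR,HSW}. With symmetric colors only, they are the symbolic ultrametrics of B\"ocker and Dress~\cite{BD}, and with two symmetric colors they are the cographs. One oriented color gives linear orders. Adding one or two symmetric colors to it gives series-parallel orders or directed cographs, respectively. The editing problem is NP-hard already for cographs~\cite{LWGC}, and Hellmuth, Stadler, and Wieseke~\cite{HSW} gave integer programs for the general case. Dondi, Lafond, and El-Mabrouk~\cite{DLE} showed that cograph editing with arbitrary pair weights has no constant-factor approximation under the Unique Games Conjecture. Constant factors are known for fitting \emph{numerical} ultrametrics~\cite{CDKPT,CFLM}, where the label of a pair indicates its level in the tree. A color carries no such information, since it may recur at any depth. We know of no earlier constant-factor approximation for OHCC, for directed cograph editing, or for series-parallel order editing.

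For flat clustering and for ranking, Ailon, Charikar, and Newman~\cite{ACN} showed that a packing of bad triangles certifies the optimum up to a constant. In a hierarchy, one might expect such a local certificate to lose a factor at every scale. We show that it does not: \emph{the optimum of OHCC is at most a constant times the number of disjoint obstructions of bounded size that a greedy packing finds} (Theorem~\ref{thm:main}). A solution attaining this bound can be computed in polynomial time. This gives constant-factor approximations for OHCC, for all the special cases above, and for the weighted version under the probability constraint.

The algorithm erases the pairs of a maximal packing and then splits the vertex set recursively. Our main technical result is that some split has errors proportional to the number of erased pairs \emph{that it separates}. No erased pair is then charged twice. This is a robust form of Seinsche's theorem that a cograph or its complement is disconnected~\cite{Seinsche}. The proof builds preclusters for each color, at all scales. For symmetric colors, the charging follows the covering argument behind the Hardy--Littlewood maximal inequality. For oriented colors, we sort by a score, as Coppersmith, Fleischer, and Rudra~\cite{CFR} do for tournaments. The weighted version follows by the reduction of Abbasi et al.~\cite{AABLS}.

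The approximation factor and the exponent of the running time are enormous, and we have not tried to reduce them. Our result does not improve the ratio for flat CCC.

\section{Problem definitions}\label{sec:def}
Let $L$ be a finite set of colors with an involution $\ell\mapsto\bar\ell$. A color is \emph{symmetric} if $\bar\ell=\ell$ and \emph{oriented} otherwise. Its \emph{class} is $\{\ell,\bar\ell\}$. An instance of OHCC consists of $L$, a vertex set $V$, and colors $c(u,v)\in L$ for all distinct $u,v\in V$, where $c(v,u)=\overline{c(u,v)}$.

A solution is a rooted binary tree $T$ with leaf set $V$, in which each internal node has a color, a first child, and a second child. If $u$ lies below the first child and $v$ below the second child of a node of color $\ell$, we set $T(u,v):=\ell$ and $T(v,u):=\bar\ell$. The tree \emph{agrees} with the pair $uv$ if $T(u,v)=c(u,v)$. Its cost is the number of unordered pairs with which it disagrees, and $\opt$ is the minimum cost. Nodes of higher degree can be simulated by several binary nodes of one color.

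In the weighted version, each pair has weights $w^\ell(u,v)=w^{\bar\ell}(v,u)\ge0$ with $\sum_\ell w^\ell(u,v)=1$ (the \emph{probability constraint}). The pair contributes $1-w^{T(u,v)}(u,v)$ to the cost.

An \emph{obstruction} is a set of pairs such that no tree agrees with all of them. Let $\nu_r$ be the maximum number of obstructions that span at most $r$ vertices each and have no pair in common. Clearly $\nu_r\le\opt$.

\begin{theorem}\label{thm:main}
There are absolute constants $r$ and $\rho$ such that every instance of OHCC satisfies $\opt\le\rho\,\nu_r$. A solution of cost at most $\rho\,\nu_r$ can be found deterministically in time polynomial in $|V|$ and $|L|$.
\end{theorem}

It matters that an obstruction need not contain all pairs of its vertices. Take an independent set $X\cup Y\cup Z$ with three parts of size $k$, a vertex $a$ adjacent to $X\cup Y$, and a vertex $b$ adjacent to $Y\cup Z$. Every induced $P_4$ contains both $a$ and $b$. Yet there are $k$ disjoint five-vertex obstructions to being a cograph, each omitting the pair $ab$.

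\section{Weighted instances and digraph editing}
\begin{corollary}
There are polynomial-time algorithms with ratio $2\rho+1$ for weighted OHCC under the probability constraint, and with ratio $2\rho+2$ for turning a loopless digraph into a directed cograph, or into a strict series-parallel order, by the fewest arc insertions and deletions.
\end{corollary}
\begin{proof}
For weights we follow~\cite[Section 3]{AABLS}, which builds on~\cite{BBC}. Give each pair a color of largest weight. A pair on which a tree predicts this color has its least possible weighted cost. Any other pair has weighted cost in $[1/2,1]$. Hence the unweighted optimum is at most $2\,\opt$, and the weighted cost of a tree exceeds its unweighted cost by at most $\opt$.

For directed cographs, use the symmetric colors ``no arc'' and ``both arcs'' and the oriented color ``one arc''. Recoloring a pair takes one or two edits. For series-parallel orders, omit ``both arcs'', and first delete one arc from each $2$-cycle. Every solution changes those pairs, so the output differs from the input in at most $(\rho+1)\opt$ pairs.
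\end{proof}

\section{Cheap splits}\label{sec:split}
In a \emph{partial instance}, some pairs are \emph{erased} and the others are \emph{intact}. It is \emph{locally consistent} if every set of at most $r$ vertices has a tree that agrees with all of its intact pairs. A \emph{split} is an ordered partition of $V$ into at least two nonempty blocks, together with a color $\ell$. Its $\cost$ is the number of intact pairs with $u$ in an earlier block than $v$ and $c(u,v)\ne\ell$. Its $\credit$ is the number of erased pairs that it separates. It is \emph{cheap} if $\cost\le K\cdot\credit$.

\begin{theorem}\label{thm:split}
There are absolute constants $r$ and $K$ such that every locally consistent partial instance on $n\ge2$ vertices has a cheap split, which can be found in polynomial time.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By enumeration, find a maximal family of disjoint obstructions on at most $r$ vertices, and erase their at most $\binom r2\nu_r$ pairs. The result is locally consistent, and so are its restrictions. Find a cheap split, recurse on its blocks, and join their trees in order by nodes of the split's color. Each pair is separated by exactly one split. The total cost, including the erased pairs, is thus at most $(K+1)\binom r2\nu_r$.
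\end{proof}

\textbf{Parameters.} Let $\Lambda:=10^8$, and let $q$ be an integer that is sufficiently large in terms of $\Lambda$. Put $r:=q^3$ and $\eps:=q^{-5}$. Finally, $K$ is sufficiently large in terms of $q$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\Lambda$ and $q$, but never on $K$.

\textbf{Algorithm description.} For each color $\ell$, we test the following candidates: the splits $(\{v\},V\setminus\{v\})$; if $\ell$ is symmetric, the splits $(P,V\setminus P)$ for the parts $P$ of Section~\ref{sec:sym}; and if $\ell$ is oriented, the threshold splits of Section~\ref{sec:ori}.

\emph{In the rest of the paper, we assume that no candidate is cheap and derive a contradiction.} Let $g(v)$ count the erased pairs at $v$, and let $o_\ell(v)$ count the intact pairs $vz$ with $c(v,z)\neq\ell$. The first kind of candidate gives
\begin{equation}\label{eq:single}
o_\ell(v)>K\,g(v)\qquad\text{for all $v\in V$ and $\ell\in L$.}
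\end{equation}
In particular, $o_\ell(v)\ge1$ and $g(v)\le n/K$.

\section{Preclustering}\label{sec:pre}
Fix a color $\ell$. We draw an \emph{arc} $u\to v$ if $uv$ is intact and $c(u,v)\ne\ell$. An intact pair is an \emph{$\ell$-pair} if its color is $\ell$ or $\bar\ell$, and an \emph{edge} otherwise. Thus an edge carries both arcs. Let $N(v)$ be the set of neighbors of $v$ along edges, and $d(v):=|N(v)|$. Replacing $\ell$ by $\bar\ell$ reverses all arcs, so every statement below has a \emph{mirror} version.

\begin{fact}\label{fact:root}
If $Z$ is strongly connected and $2\le|Z|\le r$, there are a bipartition $(Z_1,Z_2)$ of $Z$ and a color $\ell'\notin\{\ell,\bar\ell\}$ such that all intact pairs in $Z_1\times Z_2$ have color $\ell'$. In particular, the $\ell$-pairs do not connect $Z$.
\end{fact}
\begin{proof}
Take the root of a tree agreeing with the intact pairs of $Z$. If its color were $\ell$ or $\bar\ell$, no arc would leave one of its two sides.
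\end{proof}

\subsection{Scales and hubs}
The \emph{load} of $v$ is $\omega(v):=\max\{d(v),g(v)/\eps\}$, which is at most $o_\ell(v)$ by~\eqref{eq:single}. We call $v$ \emph{robust} if $\omega(v)=d(v)$ and \emph{frail} otherwise. We allow a set $A$ of \emph{ignored} vertices. It is empty in every application except one, in the proof of Lemma~\ref{lem:head}(b). Put
\[
k_j:=\Lambda^j,\qquad \theta_j:=k_{j-2}/10,\qquad V_j:=\{v\notin A\mid\omega(v)\le k_j\},\qquad d_j(v):=|N(v)\cap V_j|,
\]
except that $V_j:=\emptyset$ for $j<0$. Let $j(v)$ be the least $j$ with $v\in V_j$.

A \emph{hub of scale $j$} is a vertex $x\in V_j$ with $d_j(x)\ge\theta_j$. Its edges into $V_j$ are \emph{hub edges}. Such a hub is not in $V_{j-3}$, so a vertex is a hub of at most three scales. If $v\notin A$ is robust and is not a hub of scale $j(v)+1$, then
\begin{equation}\label{eq:nonhub}
|N(v)\setminus V_{j(v)+1}|\ge0.9\,\omega(v).
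\end{equation}

A \emph{step} from $u$ to $v$ is an arc $u\to v$, or a path $u\to z\to v$ in which $z$ forms an $\ell$-pair with $u$ or $v$. We call $z$ \emph{auxiliary}, and the other vertices of a sequence of steps are its \emph{stops}. Let $\dist_j(u,v)$ be the least number of steps from $u$ to $v$ with all intermediate stops in $V_j$. For symmetric $\ell$, steps are just edges.

\begin{lemma}\label{lem:witness}
Suppose that $d(x)\ge1$, that at most $100$ steps lead from $x$ to $u\ne x$, and that all stops after $x$ have load at most $d(x)/1000$. Then $x\to u$, or $xu$ is erased.
\end{lemma}
\begin{proof}
Suppose that $xu$ is intact with $c(x,u)=\ell$. A stop $v\neq x$ fails to form an $\ell$-pair with at most $3\omega(v)$ members of $N(x)$. So some $z\in N(x)$ forms an $\ell$-pair with every such stop. The walk together with $z$ is strongly connected, because either all arcs are reversible or $u\to x$. The $\ell$-pairs connect it as well, contradicting Fact~\ref{fact:root}.
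\end{proof}

\begin{lemma}\label{lem:steep}
Let $vy$ be an edge, where $y\notin A$ is robust and $\omega(y)>\Lambda\omega(v)$.
\begin{itemize}
\item[(a)] If $u\in N(v)$ and $\omega(u)\le\omega(v)$, then $uy$ is an edge or is erased.
\item[(b)] Either $y$ is a hub of scale $j(y)+1$, or at least $0.8\,\omega(y)$ of its neighbors are ignored or are frail with load above $\Lambda\omega(y)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Lemma~\ref{lem:witness} and its mirror for the path $y,v,u$. For (b), apply~\eqref{eq:nonhub} to $y$. By (a), each robust neighbor of $y$ outside $V_{j(y)+1}\cup A$ forms an edge or an erased pair with $v$. There are at most $2\omega(v)\le0.1\,\omega(y)$ of these.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $b,b'$ be hubs of scales in $[j-6,j]$ with $\dist_j(b,b')+\dist_j(b',b)\le100$. Then a path of at most four edges in $V_j$ joins them.
\end{lemma}
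\begin{proof}
Take a closed walk through $b$ and $b'$ as in the hypothesis. Every vertex of $V_j$ has $g\le\eps k_j$. We can thus choose $z\in N(b)\cap V_j$ and $z'\in N(b')\cap V_j$ that form no erased pair with a stop or with each other. Apply Fact~\ref{fact:root} to the walk together with $z,z'$. If $z$ and $z'$ are on different sides, they are adjacent. Otherwise, the opposite side contains a stop, since every auxiliary vertex is on the same side as some stop. That stop is adjacent to both $z$ and $z'$.
\end{proof}

\subsection{Constructing parts for a symmetric color}\label{sec:sym}
Here $A=\emptyset$ and $d=o_\ell$, so all vertices are robust.

\textbf{Algorithm description.} At time $j=0,1,\dots$, we maintain a partition of $V_j$ into \emph{parts}, each with a \emph{center}. First, each vertex of $V_j\setminus V_{j-1}$ enters as a singleton part with itself as center. By Lemma~\ref{lem:dense}, ``$\dist_j\le4$'' is an equivalence relation on the hubs of scale $j$, and inequivalent hubs are more than $16$ apart. For one representative $b$ of each equivalence class, we merge all parts whose center is within distance $8$ of $b$ in $V_j$. The new part has center $b$. Its \emph{core} consists of its vertices within distance $3$ of $b$ in $V_j$. The core of a singleton part is the part itself.

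\begin{lemma}\label{lem:parts}
\begin{itemize}
\item[(a)] A hub $x$ of scale $j$ belongs to the part formed by its representative. If $v\in N(x)\cap V_j$ is not in that part, then $v\in V_{j-3}$, and its center $b'$ at time $j-3$ has $\dist_{j-3}(x,b')>4$.
\item[(b)] Let $P$ be a part at time $i$ with center $b'$. If $d(x)\ge1000k_i$ and $\dist_i(x,b')>4$, then $x$ has at most twice as many edges as erased pairs into $P$.
\item[(c)] The core of a part is at least half of it. A part formed at time $j$ has at most $18\eps k_j$ vertices outside its core.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Consider a center within distance $4$ of $x$ in $V_j$. If its part is merged at time $j-2$ or $j-1$, the new center is within distance $12$ of $x$, and hence within $4$ by Lemma~\ref{lem:dense}. At time $j$, the part therefore joins the representative of $x$. This applies to $x$ and to its neighbors in $V_j\setminus V_{j-3}$, which enter as their own centers. It also applies to any center at time $j-3$ within distance $4$ of $x$.

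(b) Assume (c) up to time $i$. For a neighbor $v\in P$ of $x$, follow the successive centers of $v$, starting from $v$ itself. The first one with $\dist_i(x,\cdot)>4$ is at distance at most $12$. The core of its part lies at distances between $2$ and $15$, so it forms only erased pairs with $x$ by Lemma~\ref{lem:witness}. Thus $N(x)\cap P$ is covered by subparts in which at least half of the pairs with $x$ are erased. The maximal such subparts are disjoint.

(c) We use induction on $j$. Let $b$ be a new center, and let $X:=\{u\in V_j\mid4\le\dist_j(b,u)\le19\}$. We claim that $|X|\le6\eps k_j$. Fix a shortest path from $b$ to each $u\in X$. Given $u,u'\in X$, possibly equal, choose $z\in N(b)\cap V_j$ with no erased pair to their paths. Apply Fact~\ref{fact:root} to the two paths and $z$. Path vertices at distance at least $3$ form $\ell$-pairs with $z$, so they lie on its side. A vertex on the other side is thus among the first three of one path, and it forms erased pairs with both $u$ and $u'$. Hence $|X|(|X|+1)/2\le3\eps k_j|X|$, which proves the claim.

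Consider a vertex of the new part at distance above $8$ from $b$. The last of its successive centers at distance above $8$ is at distance at most $16$, so the corresponding core lies in $X$. As in (b), there are at most $2|X|$ such vertices. So at most $3|X|$ vertices are outside the core. By (a) and (b), the core has at least $\theta_j-2g(b)\ge18\eps k_j$ vertices.
\end{proof}

\begin{lemma}\label{lem:symcost}
Let $P\ne V$ be a part at both times $i$ and $i+2$, with center $b$ at time $i$. Let $D:=\{x\notin V_i\mid\dist_i(x,b)\le4\}$. The split $(P,V\setminus P)$ of color $\ell$ has $\cost=O(\credit+|P||D|)$.
\end{lemma}
\begin{proof}
Let $\Pi$ consist of the separated erased pairs and the separated hub edges. For a hub of scale $j\le i+2$, Lemma~\ref{lem:parts}(a,b) bounds its separated hub edges by twice its separated erased pairs. A hub $x$ of larger scale is outside $V_i$, and Lemma~\ref{lem:parts}(b) applies to $P$ unless $x\in D$. Thus $|\Pi|=O(\credit+|P||D|)$.

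Let $uv$ be any other separated edge, with $d(u)\le d(v)$. Then~\eqref{eq:nonhub} holds for $v$. For each $y\in N(v)\setminus V_{j(v)+1}$, Lemma~\ref{lem:steep} shows that $vy$ is a hub edge and that $uy$ is a hub edge or is erased. One of these two pairs is separated. Hence $u$ or $v$ lies in at least $0.45\,d(v)$ pairs of $\Pi$. Vertices $z$ that lie in at least $0.45\,d(z)$ pairs of $\Pi$ have at most $5|\Pi|$ edges in total.
\end{proof}

\subsection{Constructing pieces for an oriented color}\label{sec:ori}
We say that $u$ is \emph{left of} $v$ if $uv$ is intact and $c(u,v)=\ell$. By local consistency, this relation is transitive on intact triples. Let $\lambda(v)$ be the number of vertices left of $v$. The \emph{score} of $v$ and its two margins are
\[
s(v):=2\lambda(v)+d(v)+g(v),\qquad \lo_j(v):=s(v)-d_j(v)+g(v),\qquad \hi_j(v):=s(v)+d_j(v)-g(v).
\]
Since $o_\ell=\lambda+d$, we have $o_\ell+g\le s\le3o_\ell$. Mirroring replaces $s$ by $2(n-1)-s$. The three lemmas of this subsection are proved in Appendix~\ref{app:pre}.

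\begin{lemma}\label{lem:score}
Let $M\ge0$.
\begin{itemize}
\item[(a)] If $z$ is left of $y$, then $s(z)\le s(y)+g(y)+g(z)$. If $g(y)\le M$, at most $6M$ vertices $z$ left of $y$ have $g(z)\le M$ and $s(z)\ge s(y)-M$.
\item[(b)] Let the scores of $X\subseteq V$ lie in an interval of length $M$. If each $v\in X$ has $g(v)\le M$ and at most $M$ neighbors in $X$, then $|X|\le14M+1$.
\item[(c)] A step from $u$ to $v$ has $s(v)-s(u)\le2.1\max\{\omega(u),\omega(v)\}$.
\item[(d)] If $\dist_j(u,v)>2$, then $\lo_j(v)-s(u)+g(u)\ge|N(u)\setminus(N(v)\setminus V_j)|$. In particular, $\lo_j(v)\ge\hi_j(u)$.
\end{itemize}
\end{lemma}

\textbf{Threshold splits.} Let $\mu(v):=\omega(v)/\Lambda^3$ for robust $v$, and $\mu(v):=10\,\omega(v)$ for frail $v$. By~\eqref{eq:single}, $2g(v)\le\mu(v)\le s(v)/2$. Given an integer $p$, call $v$ \emph{central} if $|s(v)-p|\le\mu(v)$. The \emph{threshold split} at $p$ has color $\ell$ and the following blocks, with empty ones omitted: the noncentral vertices of score below $p$; each central vertex on its own, in any order; and the remaining vertices. Let $U(p)$ be the set of vertices that are central or have score below $p$. Only $O(n)$ values of $p$ give at least two blocks, and these are our candidates.

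\textbf{Pieces.} For the analysis, we maintain disjoint open intervals of the real line, called \emph{pieces}. Each has a hub as its \emph{center}, and its \emph{scale} is the time at which it was formed. Initially there are none. At time $j$, for each hub $x$ of scale $j$, let
\[
I(x):=\bigl(\min\nolimits_u\lo_j(u),\ \max\nolimits_u\hi_j(u)\bigr),\qquad u\in(N(x)\cap V_j)\cup\{x\}.
\]
An existing piece that meets $I(x)$ is \emph{near} if its center $b$ has $\dist_j(x,b)\le8$ and $\dist_j(b,x)\le8$. Otherwise it is \emph{far}. Obtain $J(x)$ from $I(x)$ by adding the near pieces and removing the closures of the far ones. Each component of $\bigcup_xJ(x)$ becomes a new piece, with one of its hubs $x$ as center. Old pieces that are not contained in a new piece remain.

A \emph{ladder} at $p$ is a sequence $b_0,\dots,b_h$, where $b_1,\dots,b_h$ are hubs of scales $i_1<\dots<i_h$ and $i_0:=i_1$. We require that $b_0\in V_{i_0}$ and $\lo_{i_0}(b_0)\le p$. For every $a\ge1$, we require that
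\[
\dist_{i_a}(b_{a-1},b_a)\le12,\qquad s(b_a)\le p+15k_{i_a},
\]
and that at least $\theta_{i_a}/2$ neighbors of $b_a$ in $V_{i_a}$ have score above $p$.

\begin{lemma}\label{lem:pieces}
The following statements and their mirrors hold.
\begin{itemize}
\item[(a)] A piece of scale $j$ with center $b$ has integer ends, contains $s(b)$, and lies within $15k_j$ of $s(b)$. In $V_j$, and in both directions, $b$ is within $4$ steps of the hubs that form the piece and within $12$ steps of the centers of the pieces it absorbs.
\item[(b)] The left end $p$ of a piece has a ladder that ends in its center. This ladder is only extended while $p$ remains a left end.
\item[(c)] For a hub $x$ of scale $j$, the set $J(x)$ is an interval containing $s(x)\pm\theta_j/3$. If a far piece has center $b$ with $s(b)\ge s(x)$, then $s(b)>\sup I(x)$. The ladder at its left end $p$ then has a member $b_{e(x)}$ of scale at most $j-7$ with
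\[
\dist_j(x,b_{e(x)})>8\qquad\text{and}\qquad\sup I(x)\le\lo_j(b_{e(x)})\le p+15k_{j-7}.
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:oricost}
Let $p$ be an integer that never lies in a piece, and let $U(p)\cap A=\emptyset$. The threshold split at $p$ has $\cost=O(\credit+|A|^2+|A||U(p)|)$.
\end{lemma}

\section{Finding a cheap split}\label{sec:top}
Since no candidate is cheap, Lemmas~\ref{lem:symcost} and~\ref{lem:oricost} force every color to end with a single part or piece that covers all vertices. We now show that this cannot happen for all colors at once.

Let $o(v):=\min_\ell o_\ell(v)$. Call $v$ \emph{light} if $o(v)\le n/\Lambda$. The minimizing color is then unique. It is the \emph{type} of $v$, and the \emph{class} of $v$ is the class of its type. An \emph{ascending arc} is an intact ordered pair $(u,v)$ where $u$ is light and $c(u,v)$ is not the type of $u$. We say that $u$ \emph{reaches $v$ within $t$} if a path of at most $t$ ascending arcs leads from $u$ to $v$.

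For light $u$, consider the light vertices of other classes. Let $B(u)$ be the set of those to which $u$ has an ascending arc, and let $g^\times(u)$ count those that form an erased pair with $u$. We call $u$ a \emph{head} if $|B(u)|>100\,g^\times(u)$. Intuitively, a light vertex hangs near the root, and a head is certain to have something above it.

\begin{lemma}\label{lem:level}
\begin{itemize}
\item[(a)] A closed walk of at most $10^5$ ascending arcs stays in one class. If $u$ reaches a light vertex $x$ of another class within $10^4$, then $x\in B(u)$ or $ux$ is erased. In particular, $u$ is a head if it reaches more than $101\,g^\times(u)$ such vertices within $10^4$.
\item[(b)] Let $a,a'$ be light and of different classes. One of them reaches, within $10^5$, only vertices with $o\le3(o(a)+o(a'))$. If $a'$ reaches $a$ within $10^5$, this holds for $a$.
\item[(c)] Let $u$ have an oriented type $\ell$. A step from $u$ whose auxiliary vertex, if any, is light consists of ascending arcs. It does not end in a vertex of type $\bar\ell$.
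\end{itemize}
\end{lemma}
\begin{proof}
A light vertex exists only if $n\ge\Lambda$. Given at most $10^6$ vertices, we can therefore choose another vertex $z_0$ whose pairs with them are all intact, and such that $c(v,z_0)$ is the type of $v$ for each light $v$ among them. Take a tree agreeing with the intact pairs of these vertices and $z_0$. The \emph{level} of $v$ is its lowest common ancestor with $z_0$. Levels cannot go down along an ascending arc, and light vertices of equal level have the same class.

(a) The first claim follows at once. If $ux$ is intact and $x\notin B(u)$, then $(x,u)$ is ascending and closes a forbidden walk.

(b) Suppose that $a$ reaches a vertex $x$ that violates the bound. By counting, there is a vertex $z$ with intact pairs to $x,a,a'$ such that $c(x,z)\ne c(x,z_0)$, while $c(a,z)$ and $c(a',z)$ are the types of $a$ and $a'$. Include in the tree the path to $x$, the vertex $z$, and either the same data for $a'$ or the path from $a'$ to $a$. The levels of $a$ and $a'$ differ. By symmetry in the first case, and necessarily in the second, $a$ is higher. If $z$ were higher than $a$, then $c(a,z)=c(a',z)$. If it were level with $a$, then $c(a',z)$ would be in the class of $a$. So $z$ is lower than $a$, and hence lower than $x$. This gives $c(x,z)=c(x,z_0)$, a contradiction.

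(c) Transitivity through $z_0$ gives three facts. No arc leads from type $\ell$ to type $\bar\ell$. A light vertex left of a vertex of type $\ell$ has type $\ell$. A light vertex right of a vertex of type $\bar\ell$ has type $\bar\ell$. The first fact settles single arcs and steps whose auxiliary vertex has type $\ell$. In any other step $u\to z\to v$, the vertex $z$ has another class and is not left of $u$. So $v$ is left of $z$. Then $(z,v)$ is ascending, and $v$ does not have type $\bar\ell$.
\end{proof}

Put $\tau:=\Lambda^{-20}n$ and $m:=\Lambda^4\tau$, and let $j^\circ$ be least with $k_{j^\circ}\ge\Lambda^5m$. A vertex is \emph{calm} if everything it reaches within $10^3$, including itself, has $o\le m$. It is \emph{peripheral} if the same holds within $10^4$. For a symmetric color $\ell$, all vertices of $V_{j^\circ}$ are light of type $\ell$, so the edges between them are ascending in both directions. The next two lemmas supply heads. They are proved in Appendix~\ref{app:top}.

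\begin{lemma}\label{lem:head}
\begin{itemize}
\item[(a)] For a symmetric color, if a part $P\ne V$ at time $j^\circ$ has a calm center, then its core contains a head.
\item[(b)] A calm vertex $x$ of oriented type $\ell$ reaches, within $400$, a vertex of type $\ell$ that is a head or has $o\ge\Lambda^4o(x)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:start}
Some head reaches, within $9\cdot10^4$, only vertices with $o\le6\Lambda^3\tau$.
\end{lemma}

We next show that a peripheral head has many vertices above it that lead to further heads.

\begin{lemma}\label{lem:climb}
For a peripheral head $u$, there is a set $\Gamma(u)$ of at least $|B(u)|/3>0$ light vertices outside the class of $u$ with the following property. The vertex $u$ reaches each $x\in\Gamma(u)$ within $8$, and $x$ reaches a head $h(x)$ of its own class within $400$.
\end{lemma}
\begin{proof}
Fix a color $\ell$ outside the class of $u$. Let $X$ be the set of members of $B(u)$ of type $\ell$, and let $\gamma$ count the vertices of type $\ell$ that form an erased pair with $u$. We find at least $|X|/2-\gamma$ suitable vertices of type $\ell$. Summing over $\ell$ then gives at least $|B(u)|/2-g^\times(u)\ge|B(u)|/3$.

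\textbf{Case 1. $\ell$ is symmetric.} Follow the successive centers of $x\in X$ up to time $j^\circ$. Suppose that one of them has ascending distance above $5$ from $u$, and take the first. The core of its part lies at ascending distances between $3$ and $16$, so it forms only erased pairs with $u$ by Lemma~\ref{lem:level}(a). Taking maximal such parts, we see that this accounts for at most $2\gamma$ members of $X$. All other members lie in parts at time $j^\circ$ whose centers $u$ reaches within $5$. These centers are calm, and the parts omit $u$. By Lemmas~\ref{lem:parts}(c) and~\ref{lem:head}(a), their cores provide the required vertices.

\textbf{Case 2. $\ell$ is oriented.} We may assume that $|X|>2\gamma$. Every pair is erased or carries an arc, so $o+g$ averages at least $(|X'|-1)/2$ on any nonempty $X'\subseteq X$. By~\eqref{eq:single}, at least half of the vertices $x\in X$ therefore have $o(x)\ge|X|/10$. By Lemma~\ref{lem:head}(b), each of them reaches a head of type $\ell$, or a vertex $y$ of type $\ell$ with $o(y)\ge4|X|$. In the latter case, the out-neighbors of $y$ are light and none has type $\bar\ell$. By Lemma~\ref{lem:level}(a), at most $|X|+\gamma$ have type $\ell$. Thus $|B(y)|\ge o(y)/2$, and $y$ is a head by~\eqref{eq:single}.
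\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
A \emph{link} is a pair $(u,u')$ of peripheral heads of different classes such that $u$ reaches $u'$ within $408$. Its \emph{size} is $|B(u)\cup B(u')|$. Lemmas~\ref{lem:start} and~\ref{lem:climb} give a link of size at most $12\Lambda^3\tau$. Take a link $(u,u')$ of minimum size $\varphi$.

Let $W$ consist of $B(u)\cup B(u')$ and the vertices counted by $g^\times(u)$ and $g^\times(u')$. Then $|W|\le1.02\varphi$. Every vertex that $u'$ reaches within $5000$ is light and differs in class from $u$ or from $u'$. By Lemma~\ref{lem:level}(a), it lies in $W$. Consequently, every vertex that $u'$ reaches within $4999$ has $o\le|W|\le2\varphi$.

By Lemma~\ref{lem:climb}, $u'$ reaches a head $u_1$ of another class within $408$. By Lemma~\ref{lem:level}(b), everything that $u_1$ reaches within $10^5$ has $o\le12\varphi\le m$. Hence all heads in the rest of this proof are peripheral.

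Extend $u_1$ to a link $(u_1,u_2)$. Its size is at least $\varphi$, so one of $\Gamma(u_1)$ and $\Gamma(u_2)$ is a set $X\subseteq W$ with $|X|\ge\varphi/6$. For each $x\in X$, extend $h(x)$ to a link $(h(x),h'(x))$, and let $F(x):=B(h(x))\cup B(h'(x))$. Then $F(x)\subseteq W$ and $|F(x)|\ge\varphi$. So $F(x)$ misses at most $0.02\varphi<|X|/2$ members of $X$. It follows that there are $x,x'\in X$, possibly equal, with $x'\in F(x)$ and $x\in F(x')$. But $x$ reaches every member of $F(x)$ within $1000$ by a path that visits two classes. This gives a closed walk forbidden by Lemma~\ref{lem:level}(a).

Thus one of the polynomially many candidates is cheap.
\end{proof}

\appendix
\section{Deferred analysis from Section~\ref{sec:pre}}\label{app:pre}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $\sgn(v,z)$ be $1$ if $z$ is left of $v$, $-1$ if $v$ is left of $z$, and $0$ otherwise. Then $s(v)=n-1+\sum_z\sgn(v,z)$. We compare these sums term by term.

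(a) Let $X$ be any set of vertices left of $y$, and let $z\in X$. By transitivity, a term $\sgn(y,w)-\sgn(z,w)$ is nonnegative unless $wy$ or $wz$ is erased, in which case it is at least $-1$. It is at least $1$ if $w\in X$ is not left of $z$. Therefore
\[
s(y)-s(z)\ge|\{w\in X\mid w\text{ is not left of }z\}|-g(y)-g(z).
\]
For some $z\in X$, the first term is at least $|X|/2$. Both claims follow.

(b) Some $y\in X$ has at least $(|X|-1-2M)/2$ members of $X$ to its left. Apply (a).

(c) The vertex $u$ is not left of $v$, and no vertex is both right of $u$ and left of $v$. Otherwise the step would close into a cycle that violates Fact~\ref{fact:root}. Hence each term of $s(v)-s(u)$ is at most $1$, and it is positive only for a vertex that forms an edge or an erased pair with $u$ or $v$.

(d) Let $S:=N(u)\setminus(N(v)\setminus V_j)$. It suffices to show, for every $z$, that
\[
\sgn(v,z)-\sgn(u,z)\ge[z\in N(v)\cap V_j]+[z\in S]-[uz\text{ erased}]-[vz\text{ erased}].
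\]
This holds for $z\in\{u,v\}$ because $u\not\to v$. It is immediate if $uz$ or $vz$ is erased, if $\sgn(u,z)=-1$, or if $\sgn(v,z)=1$. In the remaining case, $u\to z\to v$. Since $\dist_j(u,v)>2$, the vertex $z$ is then a common neighbor outside $V_j$, and both sides are zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
We use induction on the time $j$. A hub of scale at most $j$ has $\lo_j<s<\hi_j$. By Lemma~\ref{lem:score}(d), it takes at most two steps to any such hub of no larger score. With Lemma~\ref{lem:dense}, this gives
\begin{equation}\label{eq:reset}
\dist_j(b,b')\le50\ \Longrightarrow\ \dist_j(b,b')\le4\qquad\text{for hubs $b,b'$ of scales in $[j-6,j]$.}
\end{equation}
Lemma~\ref{lem:score}(d) also gives $\dist_j(x,v)\le3$ whenever $\lo_j(v)<\sup I(x)$.

(c) We have $\dist_j(b,x)\le2$. As the piece is far, $\dist_j(x,b)>8$, and so $s(b)>\sup I(x)$. Since $p<\sup I(x)$, the ladder at $p$ has $\dist_j(x,b_0)\le3$. Let $b_{e(x)}$ be its first member at distance above $8$ from $x$. That distance is at most $20$, so its scale is at most $j-7$ by~\eqref{eq:reset}. The displayed bounds follow. Thus far pieces only trim the two ends of $I(x)$, by at most $15k_{j-7}$ each. Since $I(x)$ contains $s(x)\pm\theta_j/2$, the claim about $J(x)$ follows.

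(a) By Lemma~\ref{lem:score}(c), $J(x)$ lies within $3.1k_j+30k_{j-1}\le4k_j$ of $s(x)$. An old piece is either contained in $J(x)$ or disjoint from it. If $J(x)$ meets $J(x')$, then $I(x)$ meets $I(x')$ or the two hubs share a near piece. In both cases, they are within $16$ steps of each other in both directions. By repeated use of~\eqref{eq:reset}, all hubs of one component are within $4$ steps of each other. Their scores then differ by at most $8.4k_j$, and (a) follows.

(b) Let a new piece have center $b$ and left end $p=\inf J(x)$. If $p$ was the left end of an old piece, that piece is absorbed, and we append $b$ to its ladder. Otherwise $p\ge\inf I(x)$, and we start a ladder with the vertex defining $\inf I(x)$, followed by $b$.

It remains to count the neighbors $u\in V_j$ of $b$ with $s(u)\le p$. By (c), they satisfy $\lo_j(u)\ge\inf I(b)\ge p-15k_{j-7}$. With $M:=15k_{j-7}+\eps k_j$, they therefore have $1\le d_j(u)\le M$ and $s(u)\ge p-M$. By Lemma~\ref{lem:score}(b), there are at most $15M\le\theta_j/2$ of them.
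\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oricost}]
Every hub $x$ of scale $j$ has $p\notin J(x)$, so $|s(x)-p|\ge\theta_j/3$. In particular, no robust hub is central.

\textbf{Erased pairs behind the threshold.} Let $x$ be a hub of scale $j$ with $s(x)<p<\sup I(x)$. Then $p$ is the left end of a far piece. The ladder $b_0,b_1,\dots$ at $p$, which we take at the final time, contains the member $b_{e(x)}$ of Lemma~\ref{lem:pieces}(c). Let $f(x)$ count the erased pairs from $x$ to vertices of score above $p$. All of these pairs are separated.

Suppose that some $a<e(x)$ has $\dist_{j-3}(x,b_a)\le3$, and let $a(x)$ be the largest such index. Then $4\le\dist_{j-3}(x,b_{a(x)+1})\le15$. The neighbors of $b_{a(x)+1}$ provided by the ladder are at distances between $3$ and $16$ from $x$. By Lemma~\ref{lem:witness}, they form erased pairs with $x$. Therefore
\begin{equation}\label{eq:screen}
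f(x)\ge\theta_i/2,\qquad\text{where $i$ is the scale of $b_{a(x)+1}$.}
\end{equation}

\textbf{Misordered $\ell$-pairs.} Let $z$ be left of $y$ but in a later block. By Lemma~\ref{lem:score}(a) and $\mu\ge2g$, one of the two is central. Charge the pair to a central endpoint $v$ of largest $\mu$. Then $s(z)\ge s(y)-2\mu(v)$. If $z$ is not central, then $2g(z)<s(z)-p\le\mu(y)+g(y)+g(z)$, and the mirror holds if $y$ is not central. In all cases, $g(y),g(z)\le2\mu(v)$. By Lemma~\ref{lem:score}(a) and its mirror, $v$ is charged $O(\omega(v))$ times.

Thus the misordered pairs and the edges at central vertices cost $O(\sum_{v\text{ central}}\omega(v))$. Frail vertices contribute at most $2\,\credit/\eps$ to this sum. Separated edges at $A$ number at most $|A||U(p)|$.

\textbf{Hub edges between noncentral vertices.} By mirroring, consider a hub $x$ of scale $j$ with $s(x)<p$, and its noncentral neighbors $u\in V_j$ with $s(u)>p$. Such a neighbor has $\hi_j(u)\ge s(u)-g(u)>p$. So Lemma~\ref{lem:pieces}(c) applies and gives $\mu(u)<s(u)-p\le15k_{j-7}+g(u)$. This forces $u\in V_{j-3}$.

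Since $\hi_{j-3}(u)>p\ge\lo_{j-3}(b_0)$, we have $\dist_{j-3}(x,b_0)\le3$. So $a(x)$ exists. By its choice and Lemma~\ref{lem:score}(d), every such $u$ has $\hi_{j-3}(u)\le\lo_{j-3}(b_{a(x)+1})\le p+15k_i$, with $i$ as in~\eqref{eq:screen}. As $s(u)-p>2g(u)$, each of $g(u)$, $d_{j-3}(u)$, and $s(u)-p$ is at most $30k_i$. By Lemma~\ref{lem:score}(b) and~\eqref{eq:screen}, there are $O(f(x))$ such neighbors. These edges therefore cost $O(\credit)$ in total.

\textbf{The remaining cost.} We still have to pay for the loads of the robust central vertices, and for the separated non-hub edges between noncentral vertices outside $A$. On such an edge, an endpoint of larger load has its score within $2.1\omega$ of $p$, so it is robust. Among these endpoints and the robust central vertices, let $x$ have the largest load $\omega^*$. We may assume that $\omega^*\ge1$. All vertices concerned have load at most $\omega^*$ and score within $2.1\omega^*$ of $p$. By Lemma~\ref{lem:score}(b), the remaining cost is $O((\omega^*)^2)$. We show that $(\omega^*)^2=O(\credit+|A|^2)$.

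Let $Y:=N(x)\setminus V_{j(x)+1}$. By~\eqref{eq:nonhub}, $|Y|\ge0.9\omega^*$. Suppose that at least $0.1\omega^*$ members of $Y$ are ignored or frail, or that some other member $y$ is not a hub of scale $j(y)+1$. Using Lemma~\ref{lem:steep}(b) in the second case, we find $0.1\omega^*$ vertices that are ignored or are frail with load above $\omega^*$. The frail ones are central by Lemma~\ref{lem:score}(c). Then $|A|=\Omega(\omega^*)$ or $\credit=\Omega((\omega^*)^2)$, as required.

Otherwise, by mirroring, at least $0.4\omega^*$ members $y$ of $Y$ are robust hubs of scale $j_y:=j(y)+1\ge j(x)+3$ with $s(y)<p$. Let $u:=x$ if $x$ is central or $s(x)>p$. If not, let $u$ be the other endpoint of its separated edge. Then $\omega(u)\le\omega^*$ and $s(u)\ge p-0.01\omega^*$. By Lemma~\ref{lem:steep}(a), at least $0.3\omega^*$ of these hubs are adjacent to $u$. Sorting them by load, we find at least $0.25\omega^*$ of them with $d_{j_y}(u)\ge0.05\omega^*$. Call this set $Y'$. Each $y\in Y'$ has $\sup I(y)>p+0.01\omega^*$.

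Let $b_{a+1}$ be the first member of the ladder at $p$ with $\lo_{i_{a+1}}(b_{a+1})>p+0.01\omega^*$. By Lemma~\ref{lem:pieces}(c), it exists, and $a<e(y)$ for all $y\in Y'$. Also $15k_{i_{a+1}}\ge0.01\omega^*$. By Lemma~\ref{lem:score}(d), either $\dist_{i_a}(u,b_a)\le2$, or all but $0.03\omega^*$ neighbors of $u$ are adjacent to $b_a$. In both cases, at least $0.2\omega^*$ hubs $y\in Y'$ have $\dist_{j_y-3}(y,b_a)\le3$. For them $a(y)\ge a$, so~\eqref{eq:screen} gives $f(y)\ge\theta_{i_{a+1}}/2=\Omega(\omega^*)$. Hence $\credit=\Omega((\omega^*)^2)$.
\end{proof}

\section{Deferred analysis from Section~\ref{sec:top}}\label{app:top}

\subsection{Constructing heads}
\begin{proof}[Proof of Lemma~\ref{lem:head}(a)]
The center $b$ has $d(b)\le m<\theta_{j^\circ-1}$. So $P$ is already a part with center $b$ at time $i:=j^\circ-2$. Take $D$ as in Lemma~\ref{lem:symcost}. Its members are reached from $b$ within $4$, so they have $o\le m$. They have $o_\ell>k_i>m$, so they belong to other classes. As the split is not cheap, Lemma~\ref{lem:symcost} gives $D\ne\emptyset$ and $\credit=O(|P||D|/K)$. Some vertex $v$ of the core thus has $g^\times(v)=O(|D|/K)$. It reaches all of $D$ within $7$, so it is a head by Lemma~\ref{lem:level}(a).
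\end{proof}

For an oriented color, let $\sigma\ge1$ be the minimum score.

\begin{lemma}\label{lem:leftmost}
Let $s(x')\le10\sigma$, and let $u$ have the least score among $x'$ and the vertices left of $x'$. Then $\lambda(u)+g(u)\le\sigma/100$. In particular, $d(u)\ge0.98\,s(u)$ and $u$ is robust.
\end{lemma}
\begin{proof}
All but $g(x')$ of the vertices left of $u$ are left of $x'$. By Lemma~\ref{lem:score}(a) and~\eqref{eq:single}, these have scores in $[s(u),20\sigma]$, and hence $g\le20\sigma/K$. The counting bound in Lemma~\ref{lem:score}(a) gives $\lambda(u)\le130\sigma/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:head}(b)]
Put $M:=\Lambda^4o(x)$, and call a vertex \emph{seen} if $x$ reaches it within $400$. Suppose toward contradiction that no seen vertex of type $\ell$ is a head, and that all of them have $\omega\le o<M$. Let $j_0$ be least with $k_{j_0}\ge\Lambda^5M$, so that $k_{j_0}<\Lambda^{10}o(x)$.

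Vertices of score at most $\Lambda^{11}o(x)\le n/\Lambda$ have type $\ell$. By calmness and Lemma~\ref{lem:level}(c), any sequence of at most $200$ steps from $x$ through such stops is ascending, and its end is seen. Lemma~\ref{lem:score}(c) ensures this score bound for all intermediate stops below. We also note that
\begin{equation}\label{eq:jump}
\text{one step leads from $x$ to any $v$ with $s(v)<s(x)/10$.}
\end{equation}
Indeed, $o_\ell(x)>o_\ell(v)+g(v)$, so some out-neighbor of $x$ equals $v$ or is right of $v$.

\textbf{The first piece.} Let $x':=x$ if $s(x)\le10\sigma$. Otherwise let $x'$ have score $\sigma$. Take $u$ from Lemma~\ref{lem:leftmost}. It is at most two steps from $x$ by~\eqref{eq:jump}. As $u$ is not a head, all but $100\,g(u)\le\sigma/100$ of its neighbors have type $\ell$.

Let $y$ have the largest load among the neighbors of $u$ of type $\ell$. If $\omega(y)\le\Lambda\omega(u)$, replace $y$ by $u$. Put $j:=j(y)+1\le j_0$. Then $V_j$ contains $u$ and all its neighbors of type $\ell$. We claim that $y$ is a hub of scale $j$, which is clear if $y=u$. Otherwise, Lemma~\ref{lem:score}(c) shows that $y$ and its neighbors of larger load have $s\le6\omega$. They are robust, since a frail vertex has $s>K\eps\omega$. So the claim follows from Lemma~\ref{lem:steep}(b).

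Now $\inf I(y)\le\lo_j(u)=2\lambda(u)+2g(u)+d(u)-d_j(u)\le0.03\sigma$. No center has a smaller score, so by Lemma~\ref{lem:pieces}(c) the left end of $I(y)$ is not trimmed. Hence $\sigma/2\in J(y)$.

Consider the successive pieces that contain $\sigma/2$ from time $j$ to time $j_0$. Since $k_j\ge\sigma/2$, such a piece of scale $i$ has a center of score at most $16k_i$ and a right end at most $31k_i$. So at most $11$ of these centers have score at least $s(x)/10$. Go from $x$ to the last center of smaller score by~\eqref{eq:jump}, or through $u$ and $y$ to the first center if there is none. Then follow the centers, using Lemma~\ref{lem:pieces}(a). Within $160$ steps, we arrive at the center $b$ of the last piece $Q$. Let $i$ be the scale of $Q$ and $p\le31k_i$ its right end. Since $\theta_i\le d(b)<M$, we have $k_i<10\Lambda^2M$.

\textbf{Cutting behind the first piece.} Let $A:=\{z\notin V_{j_0}\mid\dist_{j_0}(b,z)\le8\}$. Its members are seen and have load above $M$, so they do not have type $\ell$. By Lemma~\ref{lem:level}(c), they belong to other classes. As $b$ is not a head, $|A|\le101\,g(b)\le k_i$.

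Repeat the construction of pieces with $A$ ignored. Nothing changes up to time $j_0$. Eight steps from $b$ that have no stop in $A$ stay in $V_{j_0}$, and so end in a vertex of load below $M$. Hubs of later scales have larger load. Hence $Q$ is never near, and $p$ never lies in a piece.

Vertices of $U(p)$ have score at most $2p<k_{j_0}$. So they have type $\ell$ and are not in $A$. Every pair in $U(p)$ is erased or carries an arc, which gives $|U(p)|\le4p+1<n$. Thus the threshold split at $p$ is a candidate. It is not cheap, so Lemma~\ref{lem:oricost} gives $A\ne\emptyset$ and $\credit=O(k_i|A|/K)$. By the mirror of Lemma~\ref{lem:pieces}(b), at least $\theta_i/2$ neighbors of $b$ lie in $U(p)$. One of them has $g^\times=O(|A|/K)$. It is seen and reaches all of $A$ within $17$, so it is a head, a contradiction.
\end{proof}

\subsection{The first head}
\begin{lemma}\label{lem:bulk}
For every color $\ell$, there is a vertex $b_\ell$ with the following properties, where arcs are those of $\ell$.
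\begin{itemize}
\item[(a)] There is a set $Y_\ell$ of at least $n-n/q^4$ vertices $z$, each lying on a closed walk $Z_\ell(z)$ through $b_\ell$ with at most $q$ vertices.
\item[(b)] Suppose that $\tau\le\tau'\le\Lambda^2\tau$ and that some vertex has $o_\ell\le\tau'$. Then some vertex $a$ with $o_\ell(a)\le\Lambda\tau'$ has a walk to $b_\ell$ with at most $q$ vertices. Moreover, if $a$ is peripheral and there are light vertices of two classes, then $a$ reaches a head within $800$.
\end{itemize}
\end{lemma}
\begin{proof}
Hubs of scale $j$ exist only if $k_j\le10\Lambda^2n$.

\textbf{Case 1. $\ell$ is symmetric.} For large $i$, Lemma~\ref{lem:symcost} has $D=\emptyset$. So the final partition is $\{V\}$. Let $b_\ell$ be its center. Lemma~\ref{lem:parts}(c) gives (a). For (b), let $j$ be least with $k_j\ge\tau'$, and let $a$ be the center of the given vertex at time $j$. At most $24$ merges follow, each moving the center by at most $8$ edges. At most $10$ of them occur up to time $j^\circ$. If $a$ is peripheral, the center at time $j^\circ$ is therefore calm, and Lemma~\ref{lem:head}(a) applies.

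\textbf{Case 2. $\ell$ is oriented.} By Lemma~\ref{lem:oricost} with $A=\emptyset$, an integer outside the final pieces gives only one block. So one final piece contains all scores, and no vertex is central at either of its ends. Let $b_\ell$ be its center and $p$ its left end. Write $\lo$ and $\hi$ for the margins at a scale $j$ with $V_j=V$. Then $\hi(v)=2o_\ell(v)\ge p+1$ for every $v$.

Let $M:=n/(60q^4)$. Going down the ladder at $p$ by at most $4\log_2q$ members, we find a vertex with $\lo\le p+M$. By Lemma~\ref{lem:score}(d), every $z$ with $\hi(z)>p+M$ is at most two steps from it. Any other $z$ has $s(z)\in[p,p+2M]$ and $d(z),g(z)\le2M$, and it can exist only if $M\ge1$. By Lemma~\ref{lem:score}(b), there are at most $29M$ of these. This and its mirror give (a).

For (b), let $a$ maximize $o_\ell$ subject to $o_\ell(a)\le\tau'$. Two steps lead from $a$ to the last ladder member with $\lo<\hi(a)$, which exists because $\lo(b_0)\le p$. If there is a next member $b'$, then $\hi(b')>\lo(b')\ge\hi(a)$. By the choice of $a$, this gives $s(b')\ge o_\ell(b')>\tau$. A vertex of minimum score is not central at $p$, so Lemma~\ref{lem:leftmost} gives $p\le\sigma(1-1/(2\Lambda^3))$. Thus $s(b')-p\ge\tau/(2\Lambda^3)$. The scale of $b'$ is therefore within $30$ of the last one, and the ladder provides the required walk.

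Finally, let $a$ be peripheral. Lemma~\ref{lem:head}(b) gives a head, or a vertex of type $\ell$ with $o>o(a)$ and hence $o>\tau$. In the latter case, a second application gives a head, since $o>\Lambda^4\tau=m$ is impossible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
We use the following estimate twice. Fix a vertex $v$ and a set $L'\subseteq L$. Suppose that, for each $\ell'\in L'$, a random vertex $z$ has $vz$ intact and $c(v,z)\ne\ell'$ with probability at least $\Lambda^{-20}$. Then $q-3$ independent samples contain such a vertex for every $\ell'\in L'$ simultaneously, except with probability
\[
\beta:=2(1-\Lambda^{-20})^{q/3}\le q^{-5}.
\]
Indeed, the first half of the samples is likely to give an intact pair. This leaves at most one color $\ell'$ for the second half to handle.

\textbf{Some vertex has $o\le\tau$.} Suppose not, and let $R=\{z_1,\dots,z_q\}$ be sampled independently and uniformly from $V$. With probability at least $1-q^2/K-q^3/q^4-2q^4\beta>0$, all of the following hold.
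\begin{itemize}
\item No pair in $R$ is erased, and every $z_i$ has pairs of two different colors into $R$.
\item Whenever $h,h'\ne i$ and $z_h\neq z_{h'}$, the color $\ell:=c(z_h,z_{h'})$ has $z_i\in Y_\ell$.
\item For all such $i$ and $\ell$, every vertex of $Z_\ell(z_i)$ has intact pairs of two different colors into $R$.
\end{itemize}
Let $\ell$ be the root color of a tree that agrees with $R$. By the first property, each side of the root has at least two vertices. So the other two properties apply to $\ell$ for every $i$. Apply Fact~\ref{fact:root} to $\bigcup_iZ_\ell(z_i)$. The $\ell$-pairs connect $R$, so $R$ lies on one side. A vertex on the other side has intact pairs of at most one color into $R$, a contradiction.

Let $\ell$ now be the type of a vertex with $o\le\tau$, and take $a$ from Lemma~\ref{lem:bulk}(b) with $\tau'=\tau$.

\textbf{Some vertex of another class has $o\le\Lambda^2\tau$.} Suppose not. Sample $R$ from the set of $z\in Y_\ell$ for which $az$ is intact and $c(a,z)=\ell$. This set misses at most $4\Lambda\tau$ vertices. So the estimate applies to every vertex, with $L':=L\setminus\{\ell,\bar\ell\}$.

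Let $Z$ be the union of the walk from $a$ to $b_\ell$ and the walks $Z_\ell(z_i)$. With probability at least $1-2q^2\beta>0$, every vertex of $Z$ has, for every $\ell'\in L'$, an intact pair into $R$ whose color is not $\ell'$. The set $Z$ is strongly connected, because either all arcs are reversible or $z_1\to a$. The $\ell$-pairs connect $R\cup\{a\}$, so this set lies on one side of the bipartition from Fact~\ref{fact:root}. A vertex on the other side gives a contradiction.

\textbf{Conclusion.} Apply Lemma~\ref{lem:bulk}(b) to the type of this second vertex, with $\tau'=\Lambda^2\tau$, and call the result $a'$. The vertices $a$ and $a'$ have different classes, and both have $o\le\Lambda^3\tau$. By Lemma~\ref{lem:level}(b), one of them reaches, within $10^5$, only vertices with $o\le6\Lambda^3\tau$. It is peripheral, so it reaches a head within $800$. This head has the required property.
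\end{proof}

\begin{thebibliography}{99}
\bibitem{AABLS} F.~Abbasi, H.-C.~An, J.~Byrka, C.~Lee, and Y.~Shin. Approximating (weighted) chromatic correlation clustering via cluster LP. arXiv preprint, October 2025.
\bibitem{ACN} N.~Ailon, M.~Charikar, and A.~Newman. Aggregating inconsistent information: ranking and clustering. \emph{Journal of the ACM}, 55(5), 2008.
\bibitem{AK} S.~Azizeddin and E.~Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007.
\bibitem{BBC} N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. \emph{Machine Learning}, 56, 2004.
\bibitem{BD} S.~B\"ocker and A.~Dress. Recovering symbolically dated, rooted trees from symbolic ultrametrics. \emph{Advances in Mathematics}, 138, 1998.
\bibitem{Bonchi} F.~Bonchi, A.~Gionis, F.~Gullo, C.~Tsourakakis, and A.~Ukkonen. Chromatic correlation clustering. \emph{ACM Transactions on Knowledge Discovery from Data}, 9(4), 2015.
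\bibitem{Cao} N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman, and L.~Vogl. Understanding the cluster linear program for correlation clustering. In \emph{STOC}, 2024.
\bibitem{CDKPT} V.~Cohen-Addad, D.~Das, E.~Kipouridis, N.~Parotsidis, and M.~Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. In \emph{FOCS}, 2021.
\bibitem{CFLM} V.~Cohen-Addad, C.~Fan, E.~Lee, and A.~de~Mesmay. Fitting metrics and ultrametrics with minimum disagreements. In \emph{FOCS}, 2022.
\bibitem{CFR} D.~Coppersmith, L.~Fleischer, and A.~Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. In \emph{SODA}, 2006.
\bibitem{DLE} R.~Dondi, M.~Lafond, and N.~El-Mabrouk. Approximating the correction of weighted and unweighted orthology and paralogy relations. \emph{Algorithms for Molecular Biology}, 12:4, 2017.
\bibitem{EHPR} J.~Engelfriet, T.~Harju, A.~Proskurowski, and G.~Rozenberg. Characterization and complexity of uniformly nonprimitive labeled 2-structures. \emph{Theoretical Computer Science}, 154, 1996.
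\bibitem{FLL} C.~Fan, D.~Lee, and E.~Lee. 1.64-approximation for chromatic correlation clustering via chromatic cluster LP. arXiv:2507.15417.
\bibitem{HSW} M.~Hellmuth, P.~F.~Stadler, and N.~Wieseke. The mathematics of xenology: di-cographs, symbolic ultrametrics, 2-structures and tree-representable systems of binary relations. \emph{Journal of Mathematical Biology}, 75, 2017. arXiv:1603.02467.
\bibitem{LWGC} Y.~Liu, J.~Wang, J.~Guo, and J.~Chen. Complexity and parameterized algorithms for cograph editing. \emph{Theoretical Computer Science}, 461, 2012.
\bibitem{Seinsche} D.~Seinsche. On a property of the class of $n$-colorable graphs. \emph{Journal of Combinatorial Theory, Series B}, 16, 1974.
\end{thebibliography}
\end{document}
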